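\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title[Copula estimators with smoothed margins]{The exact order of the deviation of kernel copula estimators with smoothed margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the almost sure order of the maximal deviation of the \textit{local linear} copula estimator from its expectation, when the pseudo-observations come from kernel-smoothed margins. The result covers every copula, all continuous margins and every sequence of small marginal bandwidths. It shows that the uniform in bandwidth law of the iterated logarithm stated for this estimator by Ba, Seck and Lo is false in general. Such a law holds for all bandwidth sequences if and only if both margins have densities satisfying a weighted reverse H\"older inequality. We also characterize the margins for which the deviation has the same strong approximation as the empirical copula process, and we obtain the worst-case rate over every H\"older class.
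\end{abstract}

\maketitle

\section{Introduction}
Consider a random pair $(X,Y)$ whose distribution function $H$ has continuous margins $F$ and $G$. By Sklar \cite{skl} (1959), $H(x,y)=C(F(x),G(y))$ for a unique copula $C$, the distribution function of $(F(X),G(Y))$.

Nonparametric estimation of $C$ from independent copies $(X_i,Y_i)$, $i\le n$, usually has two stages. The unobserved pairs $(U_i,V_i)=(F(X_i),G(Y_i))$ are first replaced by pseudo-observations. The empirical distribution function of these is then computed, and possibly smoothed. Ranks without smoothing give the empirical copula of Deheuvels \cite{deh} (1979). Omelka \textit{et al.} \cite{ogv} (2009) study ranks followed by smoothing. Chen and Huang \cite{ch} (2007) smooth at both stages, and their estimator is our subject.

Let $k$ be a bounded symmetric probability density which is nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$. Let $K$ be its distribution function. For marginal bandwidths $\bb=(b_1,b_2)$, put
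$$\hat F_{n,b_1}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{b_1}\Big),\qquad \hat G_{n,b_2}(y)=\frac1n\sum_{i=1}^nK\Big(\frac{y-Y_i}{b_2}\Big),$$
and $\hat U_i=\hat F_{n,b_1}(X_i)$, $\hat V_i=\hat G_{n,b_2}(Y_i)$. For $0<h\le1/2$, the local linear estimator is
\begin{equation}\label{ll}
\hat C_{n,\bb,h}(u,v)=\frac1n\sum_{i=1}^nK_{u,h}\Big(\frac{u-\hat U_i}{h}\Big)K_{v,h}\Big(\frac{v-\hat V_i}{h}\Big),
\end{equation}
where $K_{u,h}(x)=\int_{-\infty}^xk_{u,h}(t)\,dt$ and
$$k_{u,h}(t)=\frac{k(t)(a_2-a_1t)}{a_0a_2-a_1^2}\,\I\Big\{\frac{u-1}h<t<\frac uh\Big\},\qquad a_j=\int_{(u-1)/h}^{u/h}t^jk(t)\,dt .$$
For $h=0$, we let $\hat C_{n,\bb,0}$ be the empirical distribution function of the $(\hat U_i,\hat V_i)$. Fix $c_0>0$ and a sequence $\beta_n\to0$ with $\beta_n\ge1/\log n$. With $\|\cdot\|$ the supremum norm, write $\delta_n=(2n^{-1}\log\log n)^{1/2}$ and
$$D_n(\bb,h)=\big\|\hat C_{n,\bb,h}-\E\hat C_{n,\bb,h}\big\|,\qquad \D_n(\bb)=\sup_{c_0\log n/n\le h\le\beta_n}D_n(\bb,h).$$

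Ba, Seck and Lo (\cite[Theorem 2.1]{bsl}, and earlier \cite[Theorem 2.1]{bsl0}) state that, for marginal bandwidths $\bb_n\to0$,
\begin{equation}\label{claim}
\limsup_{n\to\infty}\D_n(\bb_n)/\delta_n\le3\quad\text{almost surely.}
\end{equation}
The statement asks for no smoothness of the margins. It would give the two-stage estimator the main feature of ordinary kernel estimators \cite{em,ms}: the random part is controlled once and for all, and smoothness matters only for the bias. In the proof, the smoothed margins are supposed to behave like the empirical ones.

They need not do so. The error of $\hat F_{n,b_1}$ moves neighbouring pseudo-observations by nearly the same amount. If smoothing has packed many of them into a short interval, they all cross a given level $u$ together. We show that a L\'evy concentration function, which measures this packing, gives the exact order of $\D_n$ for every $H$. For example, with $\chi^2_1$ margins and bandwidths $n^{-1/3}$, this order is $n^{-3/8}(\log\log n)^{1/4}$ whatever the copula. We then obtain necessary and sufficient conditions for the law of the iterated logarithm (LIL) and for the strong approximation of the deviation.

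Apart from \cite{bsl0,bsl}, the uniform limit theorems known to us use ranks, or assume that the smoothing bias is negligible; see \cite{frw,ogv,bz,seg,koj}. Neither is assumed here. The importance of the law of the limiting pseudo-observation is familiar from Ghoudi and R\'emillard \cite{gr} (2004), where this law is fixed and regular. Here it depends on the bandwidth and may be very irregular.

Section 2 contains the statements and Section 3 the proofs. These rest on a variance-normalized LIL for kernel distribution function estimators, which is established in the Appendix.

\section{Main results}
The following notation is given for $F$ and used in the same way for $G$. Let $J=\{x:0<F(x)<1\}$, and
$$M(x,b)=F(x+b)-F(x-b),\qquad M(b)=\sup_xM(x,b).$$
Since $F$ is continuous, $M(b)\to0$ as $b\to0$. Fix $b_F>0$ with $M(b_F)\le1/4$. Define
$$F_b(x)=\E K\Big(\frac{x-X}b\Big),\qquad f_b=F_b',\qquad\sigma_b^2(x)=\operatorname{Var}K\Big(\frac{x-X}b\Big).$$
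For $b\le b_F$, the function $\sigma_b$ is positive on $J$ (Lemma \ref{l1}). Let $\Theta_b$ be a primitive of $f_b/\sigma_b$ on $J$. It is the variance-stabilizing scale for $\hat F_{n,b}$. Put
\begin{gather*}
\omega_F(b,\delta)=\sup_{t\in\mathbb R}\PP\{t\le\Theta_b(X)\le t+\delta\},\\
\Omega_n(\bb)=\omega_F(b_1,\delta_n)+\omega_G(b_2,\delta_n),\qquad \bb\in B:=(0,b_F]\times(0,b_G].
\end{gather*}
We shall see that $\Omega_n(\bb)\ge\delta_n/9$.

\begin{theorem}\label{t1}
Let $C$ be any copula and let $F,G$ be continuous.

{\rm(a)} There is a constant $c_k$, depending only on the kernel, such that almost surely
$$\limsup_{n\to\infty}\ \sup_{\bb\in B}\ \sup_{0\le h\le1/2}\frac{D_n(\bb,h)}{\Omega_n(\bb)}\le c_k .$$

{\rm(b)} For all nonrandom sequences $\bb_n\in B$ and $0\le h_n\le n^{-3/4}$, almost surely
$$\limsup_{n\to\infty}\frac{D_n(\bb_n,h_n)+\delta_n}{\Omega_n(\bb_n)}\ge\frac1{68}.$$
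\end{theorem}

Since $c_0\log n/n\le n^{-3/4}$ for large $n$, the exact order of $\D_n(\bb_n)+\delta_n$ is $\Omega_n(\bb_n)$. In particular, \eqref{claim} fails for very common margins.

\begin{corollary}\label{c1}
Let both margins be $\chi^2_1$, and let $\bb_n=(n^{-\nu},n^{-\nu})$ with $0<\nu<2/3$. For every copula, almost surely,
$$0<\limsup_{n\to\infty}\frac{n^{1/4+3\nu/8}}{(\log\log n)^{1/4}}\,\D_n(\bb_n)<\infty .$$
Hence the left side of \eqref{claim} is infinite.
\end{corollary}

The margins for which an LIL does hold are described by a condition that involves neither the copula nor the kernel.
\begin{itemize}
\item[(R)] $F$ has a density $f$, and there are $A,b_0>0$ such that, for almost every $x$ and all $0<b\le b_0$,
$$f(x)\sqrt{F(x+b)\,\{1-F(x-b)\}}\le\frac Ab\int_{x-b}^{x+b}f(y)\,dy .$$
\end{itemize}
This is a centered and weighted form of the reverse H\"older condition $RH_\infty$ of harmonic analysis \cite{cn}.

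\begin{theorem}\label{t2}
For any copula and any continuous margins, the following are equivalent.
\begin{itemize}
\item[(i)] For every sequence $\bb_n\to0$, $\limsup_n\D_n(\bb_n)/\delta_n$ is finite with positive probability.
\item[(ii)] There are $b_0>0$ and $A<\infty$ such that almost surely
$$\limsup_{n\to\infty}\ \sup_{0<b_1,b_2\le b_0}\ \sup_{0\le h\le1/2}D_n(\bb,h)/\delta_n\le A.$$
\item[(iii)] Both $F$ and $G$ satisfy {\rm(R)}.
\end{itemize}
\end{theorem}

We turn to strong approximation. Let
$$\alpha_n(u,v)=\frac1n\sum_{i=1}^n\I\{U_i\le u,V_i\le v\}-C(u,v),$$
with margins $\alpha_{n1}(u)=\alpha_n(u,1)$ and $\alpha_{n2}(v)=\alpha_n(1,v)$. If $C$ has partial derivatives $C_1,C_2$, the usual linear part of the empirical copula is
$$L_n(u,v)=\alpha_n(u,v)-C_1(u,v)\alpha_{n1}(u)-C_2(u,v)\alpha_{n2}(v),$$
where a product is zero if its second factor is. The relevant condition is now the following.
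\begin{itemize}
\item[(S)] $F$ has a density $f$ which is continuous and positive on $J$, and
$$A(\epsilon):=\sup\Big\{\frac{f(x)\sigma_b(x)}{f_b(x)}:0<b\le\epsilon,\ x\in J,\ F(x)\notin[\epsilon,1-\epsilon]\Big\}$$
tends to $0$ as $\epsilon\to0$.
\end{itemize}

\begin{theorem}\label{t3}
Assume, as in Segers \cite{seg}, that $C_1$ exists and is continuous on $(0,1)\times[0,1]$, and likewise $C_2$ on $[0,1]\times(0,1)$. The approximation
\begin{equation}\label{sa}
\sup_{0<b_1,b_2\le\epsilon_n}\ \sup_{0\le h\le\epsilon_n}\big\|\hat C_{n,\bb,h}-\E\hat C_{n,\bb,h}-L_n\big\|=o(\delta_n)\quad\text{a.s.}
\end{equation}
holds for every sequence $\epsilon_n\to0$ if and only if both $F$ and $G$ satisfy {\rm(S)}. In that case \eqref{claim} holds with $1/2$ in place of $3$.
\end{theorem}

The next theorem shows how much the second bandwidth $h$ can repair. For $\gamma=r+\theta$, with $r\ge0$ an integer and $0<\theta\le1$, let $\mathcal F_\gamma$ be the class of distribution functions with $|F^{(r)}(x)-F^{(r)}(y)|\le|x-y|^\theta$ on $\mathbb R$. Let $\mathcal F_0$ be the class of all continuous distribution functions.

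\begin{theorem}\label{t4}
Let $\gamma\ge0$, $0<b\le1$, $0\le h\le1/8$ and $w=\max(h,n^{-1/2})$. For $n$ larger than an absolute constant,
$$\frac1{\sqrt n}+\sup_{H:\ F,G\in\mathcal F_\gamma}\E D_n\big((b,b),h\big)\ \asymp\ \frac1{\sqrt n}\Big\{1+\Big(\frac{b^\gamma}{w}\Big)^{1/(1+\gamma)}\Big\},$$
with constants depending only on $k$ and $\gamma$. The lower bound is attained with $X$ and $Y$ independent.
\end{theorem}

Finally, the trouble comes from evaluating the smoothed margins at unsmoothed data. Let $\tilde C_{n,\bb}$ be the copula of the distribution function $n^{-1}\sum_iK((x-X_i)/b_1)K((y-Y_i)/b_2)$, as in Fermanian \textit{et al.} \cite{frw} (2004). It is built from the same $\hat F_{n,b_1}$ and $\hat G_{n,b_2}$.

\begin{proposition}\label{p1}
For any copula and any continuous margins, almost surely
$$\limsup_{n\to\infty}\ \sup_{b_1,b_2>0}\|\tilde C_{n,\bb}-\E\tilde C_{n,\bb}\|/\delta_n\le1/2 .$$
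\end{proposition}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[1)] Condition (R) forces $f$ to be bounded, because $F(x+b)\{1-F(x-b)\}\ge M(x,b)$. It therefore excludes the gamma, Weibull and beta laws with a shape parameter below one.

\item[2)] Let $f$ be bounded and unimodal. The interval $\{f\ge f(x)/2\}$ contains $x$ and has length bounded below, so $bf(x)\le2M(x,b)$ for small $b$. This inequality passes to finite mixtures, and it implies (R). It also bounds $f/f_b$, and so implies (S) when $f$ is continuous and positive on $J$. Thus \eqref{sa} holds for normal, exponential, lognormal or Pareto margins, with no undersmoothing.

\item[3)] Smoothness does not imply (R). Let $\varphi$ be a $C^\infty$ density supported by $[-1,1]$ with $\varphi(0)>0$, and let $f(x)$ be proportional to
$$\varphi(x+3)+\varphi(x-3)+\sum_{j\ge3}e^{-j^2}\varphi\big(4^j(x-2^{-j})\big).$$
Then $f$ is $C^\infty$ with compact support. At $x=2^{-j}$ and $b=2^{-j-2}$ we have $bf(x)/M(x,b)=2^{j-2}\varphi(0)$, while $F(x)$ stays away from $0$ and $1$.

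\item[4)] By Theorem \ref{t4}, the rate $n^{-1/2}$ holds uniformly over $\mathcal F_\gamma$ exactly when $b^\gamma=O(\max(h,n^{-1/2}))$. Over all continuous margins, the choice $h=n^{-1/3}$ gives only $n^{-1/6}$, however small $b$ is.

\item[5)] Since $\sigma_b\le1/2$, we have $\omega_F(b,\delta)\le\delta/2+2\|F_b-F\|$. The order $\delta_n$ can thus be exceeded only when the marginal bias exceeds it as well. Subtracting the bias does not restore this order: the proof of Theorem \ref{t1}(b) works with any nonrandom centering, including $C$ itself.

\item[6)] Theorems \ref{t1} and \ref{t4} identify orders of magnitude. We do not determine the sharp constants.
\end{itemize}

\section{Proofs}
The letter $c$ denotes positive constants which may change from line to line. Let $\Delta_n$ be the largest absolute difference between the empirical and the true probability of a quadrant, over all four orientations. This is the statistic of Peacock \cite{pea}, and $\|\alpha_n\|\le\Delta_n$. Theorems 1 and 2 of Kiefer \cite{kie}, applied to $(\pm X,\pm Y)$, give
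\begin{equation}\label{kf}
\E\Delta_n\le cn^{-1/2},\qquad\limsup_{n\to\infty}\Delta_n/\delta_n\le1/2\quad\text{a.s.},
\end{equation}
with $c$ absolute. The compact LIL for the empirical distribution function \cite{kd} gives
\begin{equation}\label{eq}
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \delta_n^{-1}\sup_{|p-q|\le\eta}|\alpha_n(p)-\alpha_n(q)|=0\quad\text{a.s.}
\end{equation}

By \eqref{ll},
\begin{equation}\label{avg}
\hat C_{n,\bb,h}(u,v)=\iint\hat C_{n,\bb,0}(u-hs,v-ht)\,k_{u,h}(s)k_{v,h}(t)\,ds\,dt .
\end{equation}
This also holds for $h=0$ if we put $k_{u,0}=k$. Each $k_{u,h}$ has integral one, and it equals $k$ when $h\le u\le1-h$. Moreover $a_0a_2-a_1^2=\frac12\iint(s-t)^2k(s)k(t)\,ds\,dt$, where $s$ and $t$ run over an interval containing $(0,1)$ or $(-1,0)$. Hence $|k_{u,h}|\le\kappa k$ for a constant $\kappa$ depending only on $k$, and
\begin{equation}\label{h0}
D_n(\bb,h)\le\kappa^2D_n(\bb,0).
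\end{equation}

Let $\mu$ be the law of $X$. Write $\hat F=\hat F_{n,b}$ and
$$T(u)=\mu\{F_b\le u\},\qquad\hat T(u)=\mu\{\hat F\le u\}.$$
We use the indices $1$ and $2$ for the two margins. Since $\{\hat F\le u\}$ is a half-line or $\mathbb R$, we have almost surely, for all $\bb,u,v$,
\begin{equation}\label{rep}
\hat C_{n,\bb,0}(u,v)=(C+\alpha_n)\big(\hat T_1(u),\hat T_2(v)\big).
\end{equation}
A copula is $1$-Lipschitz in each variable, so
\begin{multline}\label{lip}
\big|\hat C_{n,\bb,0}(u,v)-C(T_1(u),T_2(v))\big|\\ \le\|\alpha_n\|+|\hat T_1(u)-T_1(u)|+|\hat T_2(v)-T_2(v)| .
\end{multline}
The marginal error is
\begin{equation}\label{err}
e(x):=\hat F(x)-F_b(x)=\int\alpha_{n1}(F(x-bt))k(t)\,dt,
\end{equation}
so $|e|\le\|\alpha_n\|$. Suppose that $|a|\le\|\alpha_n\|$, and that $|e(x)-a|\le r$ for all $x$ with $|F_b(x)-u|\le\|\alpha_n\|$. At all other $x$, the numbers $\hat F(x)$ and $F_b(x)$ lie on the same side of $u$. Therefore
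\begin{equation}\label{sand}
T(u-a-r)\le\hat T(u)\le T(u-a+r).
\end{equation}
The choice $a=0$, $r=\|\alpha_n\|$ is always allowed.

\begin{lemma}\label{l1}
Let $b\le b_F$, $x,y\in J$ and $\xi=K((x-X)/b)$.
\begin{itemize}
\item[(a)] If $F(x)\le1/2$, then $\sigma_b^2(x)\ge\E\xi^2/4$. In all cases $\sigma_b^2(x)\ge\min\{F(x),1-F(x)\}/16$.
\item[(b)] $|(\sigma_b^2)'|\le2f_b$, and $|\sigma_b(x)-\sigma_b(y)|\le|\Theta_b(x)-\Theta_b(y)|$.
\item[(c)] $\omega_F(b,z\delta)\le\lceil z\rceil\omega_F(b,\delta)$ for $z>0$, and $\omega_F(b,\delta)\ge\delta/18$ for $\delta\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $F(x)\le1/2$, then $\PP(\xi\neq0)\le F(x+b)\le3/4$, so $(\E\xi)^2\le\frac34\E\xi^2$. Also $\xi\ge1/2$ when $X\le x$. The case $F(x)>1/2$ follows on replacing $X$ by $-X$.

(b) The functions $F_b$ and $\sigma_b^2$ are continuously differentiable, because $F$ is continuous and $k$ has at most countably many jumps. The derivatives of $\E\xi^2$ and of $F_b^2$ both lie in $[0,2f_b]$. This gives the first bound, and hence $|\sigma_b'|\le\Theta_b'$.

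(c) The first bound follows by covering. On $\{1/4\le F\le3/4\}$ we have $\sigma_b\ge1/8$, so $\Theta_b$ varies there by at most $8$. Thus $1/2\le\omega_F(b,8)\le(9/\delta)\,\omega_F(b,\delta)$.
\end{proof}

Let $J_n=\{x:n^{-1/2}\le F(x)\le1-n^{-1/2}\}$. On this compact interval $\sigma_b\ge n^{-1/4}/4$. The next proposition is proved in the Appendix.

\begin{proposition}\label{p2}
Let
$$Z_n=\sup_{0<b\le b_F}\ \sup_{x\in J_n}\frac{|\hat F_{n,b}(x)-F_b(x)|}{\sigma_b(x)}.$$
For an absolute constant $c$, we have $\limsup_nZ_n/\delta_n\le c$ almost surely, and $\E Z_n^2\le c\delta_n^2$ for $n\ge16$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t1}{\rm(a)}]
Put $W_n=2Z_n+16n^{1/4}Z_n^2$. By Proposition \ref{p2},
\begin{equation}\label{w}
\limsup_{n\to\infty}W_n/\delta_n\le c\quad\text{a.s.},\qquad\E W_n\le c\delta_n .
\end{equation}
The symmetric difference of $\{\hat F\le u\}$ and $\{F_b\le u\}$ is an interval $I_u$, and $\mu(I_u)=|\hat T(u)-T(u)|$. For $x\in I_u$, the number $u$ lies between $F_b(x)$ and $\hat F(x)$. Hence, for $x,y\in I_u\cap J_n$,
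$$|F_b(x)-F_b(y)|\le Z_n\{\sigma_b(x)+\sigma_b(y)\}.$$
The first bound of Lemma \ref{l1}(b) now gives $|\sigma_b(x)-\sigma_b(y)|\le2Z_n$. Let $\sigma_*\ge n^{-1/4}/4$ be the infimum of $\sigma_b$ on $I_u\cap J_n$. Then $F_b$ varies on this interval by at most $2Z_n(\sigma_*+2Z_n)$, and so
\begin{equation}\label{len}
\int_{I_u\cap J_n}d\Theta_b\le W_n .
\end{equation}
By Lemma \ref{l1}(c), for all $b\le b_F$,
$$\|\hat T-T\|\le2n^{-1/2}+(1+W_n/\delta_n)\,\omega_F(b,\delta_n).$$
The same holds for $G$. By \eqref{lip}, $D_n(\bb,0)$ is at most $\|\alpha_n\|+\|\hat T_1-T_1\|+\|\hat T_2-T_2\|$ plus the expectation of this sum. We conclude by \eqref{kf}, \eqref{h0}, \eqref{w} and the bound $\Omega_n\ge\delta_n/9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}{\rm(b)}]
Fix a large $n$ and write $h=h_n$. Choose the margin which contributes more to $\Omega_n(\bb_n)$. To fix the notation, say that it is $F$, with bandwidth $b$, and put $\omega=\omega_F(b,\delta_n)\ge\Omega_n(\bb_n)/2$. It suffices to prove that almost surely
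\begin{equation}\label{goal}
D_n(\bb_n,h)+\delta_n\ge\omega/34\quad\text{for infinitely many }n.
\end{equation}
For large $n$ this inequality is trivial if $\omega\le34n^{-1/2}$. We may thus assume that $\omega>34n^{-1/2}$ for all large $n$.

By Lemma \ref{l1}(c), there is an interval $[x,y]\subset J_n$ with
$$\Theta_b(y)-\Theta_b(x)\le\delta_n/16,\qquad F(y)-F(x)\ge\omega/17-2n^{-1/2}.$$
By Lemma \ref{l1}(b), $\sigma_b\le2\sigma_b(y)$ on $[x,y]$, so $F_b(y)-F_b(x)\le\delta_n\sigma_b(y)/8$. Let $u=F_b(x)$. Since $F_b\ge F/2$ and $1-F_b\ge(1-F)/2$, we have $h<u<1-h$. Also $h<\delta_n\sigma_b/8$ on $J_n$. Consider the events
$$A^+=\{e(x)\ge\delta_n\sigma_b(x)/4\},\qquad A^-=\{e(y)\le-\delta_n\sigma_b(y)/4\}.$$
On $A^+$ we have $\hat F(x)>u+h$, hence $\hat T\le F(x)$ on $[u-h,u+h]$. On $A^-$ we have $\hat F(y)<u-h$, hence $\hat T\ge F(y)$ on $[u-h,u+h]$.

Next, $1-\hat V_i\ge(2n)^{-1}\#\{j:Y_j\ge Y_i\}$. So at most $4nh$ of the $\hat V_i$ exceed $1-2h$. By \eqref{avg} and \eqref{rep},
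$$\Big|\hat C_{n,\bb_n,h}(u,1-h)-\int\hat T(u-hs)k(s)\,ds\Big|\le\|\alpha_n\|+4h .$$
Let $A_n=A^+$ if the nonrandom number $\E\hat C_{n,\bb_n,h}(u,1-h)$ is at least $\{F(x)+F(y)\}/2$, and let $A_n=A^-$ otherwise. On $A_n$,
$$D_n(\bb_n,h)\ge\omega/34-n^{-1/2}-\|\alpha_n\|-4h .$$
In view of \eqref{kf}, it remains to show that $A_n$ occurs infinitely often.

Whichever margin and sign were chosen, $A_n$ has the form
$$\Big\{\sum_{i\le n}\psi_n(X_i,Y_i)\ge n\delta_n/4\Big\},$$
where $\psi_n$ is a nonrandom function with mean $0$, variance $1$ and $|\psi_n|\le4n^{1/4}$. Take $n=32^l$, and split the sum into $S_l'$, over $i\le n/32$, and $S_l''$, over $i>n/32$. Bernstein's inequality gives
$$\PP(S_l'<-n\delta_n/4)\le\exp\{-(2+o(1))\log\log n\},$$
which is summable in $l$. Let $N$ be standard normal. The Berry--Esseen theorem gives, for large $l$,
$$\PP(S_l''\ge n\delta_n/2)\ge\PP\Big(N\ge\sqrt{\tfrac{16}{31}\log\log n}\Big)-cn^{-1/4}\ge(\log n)^{-1/2},$$
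which is not summable. The $S_l''$ are independent. The two Borel--Cantelli lemmas prove \eqref{goal}.
\end{proof}

We record some bounds which hold for $b\le b_F$ and $0<F(x)\le1/2$:
\begin{gather}
k(\tfrac12)M(x,b/2)\le bf_b(x)\le k(0)M(x,b),\label{fb}\\
\tfrac14K(-\tfrac12)^2F(x+b/2)\le\sigma_b^2(x)\le F(x)+bf_b(x).\label{sb}
\end{gather}
The lower bound in \eqref{sb} comes from Lemma \ref{l1}(a). For the upper bound, use $\sigma_b^2\le F_b$ and the inequality $K(t)\le k(t)$ for $t\le0$.

\begin{proof}[Proof of Corollary \ref{c1}]
The density $f$ decreases on $(0,\infty)$ and is of order $x^{-1/2}$ near $0$. For $x>b$ we have $f_b\ge f/2$, so $d\mu\le d\Theta_b$. This region contributes at most $\delta_n$ to $\omega_F(b,\delta_n)$.

On $(0,b]$, \eqref{fb} and \eqref{sb} give $f_b\asymp b^{-1/2}$ and $\sigma_b\asymp b^{1/4}$, so $\Theta_b'\asymp b^{-3/4}$. An increment $\delta_n$ of $\Theta_b$ thus corresponds to a length of order $\delta_nb^{3/4}=o(b)$. The largest mass of such an interval is of order $\delta_n^{1/2}b^{3/8}$, and it is reached at the origin. For $\nu<2/3$ this is of larger order than $\delta_n$. Now apply Theorem \ref{t1}.
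\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Consider the condition
\begin{equation}\label{R1}
\exists\,A,b_0>0:\qquad\omega_F(b,\delta)\le A\delta\quad\text{for all }b\le b_0,\ \delta>0 .
\end{equation}
If both margins satisfy it, Theorem \ref{t1}(a) gives (ii). Clearly (ii) implies (i).

Suppose that $F$ violates \eqref{R1}. There are $b^{(j)}\to0$ and $d_j>0$ with $\omega_F(b^{(j)},d_j)>jd_j$. By Lemma \ref{l1}(c), $\omega_F(b^{(j)},\delta)\ge j\delta/2$ for all $\delta\le d_j$. Let $j(n)\to\infty$ so slowly that $\delta_n\le d_{j(n)}$ for large $n$, and take both bandwidths equal to $b^{(j(n))}$. Then $\Omega_n(\bb_n)/\delta_n\to\infty$, and Theorem \ref{t1}(b) shows that (i) fails.

It remains to prove that \eqref{R1} is equivalent to (R). Condition \eqref{R1} says that $d\mu\le A\,d\Theta_b$ on $J$. As $\Theta_b$ is continuously differentiable, this means that $F$ has a density $f$ and that, for almost every $x\in J$,
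\begin{equation}\label{R2}
f(x)\sigma_b(x)\le Af_b(x)\quad\text{for all }b\le b_0 .
\end{equation}
We may take $b_0\le b_F$. By symmetry we may also take $F(x)\le1/2$, so that the factor $1-F(x-b)$ in (R) lies in $[1/2,1]$.

Assume (R). Applied with $b/2$, it gives $bf(x)\sqrt{F(x+b/2)}\le cM(x,b/2)$. Now $F(x+b/2)$ is at least $F(x)$ and at least $M(x,b/2)$. With \eqref{fb}, this yields
$$f(x)\sqrt{F(x)}\le cf_b(x),\qquad bf(x)\le c\sqrt{bf_b(x)} .$$
The upper bound in \eqref{sb} then gives \eqref{R2}.

Assume \eqref{R2}, and let $f(x)>0$. By \eqref{fb} and \eqref{sb}, there is a constant $A'$ such that
\begin{equation}\label{half}
bf(x)\sqrt{F(x+b/2)}\le A'M(x,b),\qquad b\le b_0 .
\end{equation}
We must replace $b/2$ by $b$ on the left. Put $q(b)=F(x+b)/(bf(x))^2$. Since $M(x,b)\le F(x+b)$, \eqref{half} gives
$$q(b)\ge\sqrt{q(b/2)}\,/(2A').$$
Thus the bound $q\ge(2A')^{-2}$ passes from $b/2$ to $b$. It holds near $0$, where $q$ tends to infinity, and so it holds on $(0,b_0]$. In other words,
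\begin{equation}\label{grow}
bf(x)\le2A'\sqrt{F(x+b)} .
\end{equation}
If $F(x+b)\le2F(x+b/2)$, then (R) follows from \eqref{half}. Otherwise $F(x+b)\le2M(x,b)$, and \eqref{grow} gives $bf(x)\sqrt{F(x+b)}\le4A'M(x,b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $P,P'$ be two laws on $\mathbb R^2$, with distribution functions $H,H'$ and margins $F,G$ and $F',G'$ (in this proof, primes are not derivatives). Let $d(P,P')$ be the supremum of $|P(Q)-P'(Q)|$ over all quadrants $Q$. For $s,t\in[0,1]$,
\begin{equation}\label{quad}
|(H'-H)(x,y)-s(F'-F)(x)-t(G'-G)(y)|\le d(P,P').
\end{equation}
Indeed, the expression is affine in $(s,t)$, and at each corner of $[0,1]^2$ it equals $\pm(P'-P)(Q)$ for a quadrant $Q$ with vertex $(x,y)$.

Suppose that the margins are continuous, with copulas $C,C'$. Since $C$ is nondecreasing and $1$-Lipschitz in each variable, the value of $C'-C$ at $(F'(x),G'(y))$ has the form appearing in \eqref{quad}. Hence $\|C'-C\|\le d(P,P')$.

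Convolving both laws with the same probability measure does not increase $d$. So $\tilde C_{n,\bb}$ is within $\Delta_n$ of a nonrandom copula, and $\|\tilde C_{n,\bb}-\E\tilde C_{n,\bb}\|\le\Delta_n+\E\Delta_n$ for all $\bb$. Now use \eqref{kf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By \eqref{quad}, $\|L_n\|\le\Delta_n$. The last assertion of the theorem therefore follows from \eqref{sa} and \eqref{kf}.

\textbf{Sufficiency.} We first show that, uniformly in $u\in[0,1]$ and $b\le\epsilon_n$,
\begin{equation}\label{lin}
\hat T(u)-T(u)=-\alpha_{n1}(u)+o(\delta_n)\ \text{ a.s.},\qquad\E|\hat T(u)-T(u)|=o(\delta_n).
\end{equation}
Fix a small $\epsilon>0$. We use the bound $|F(x-bt)-F_b(x)|\le M(b)$, valid for $|t|\le1$.

Let $u\in[\epsilon/2,1-\epsilon/2]$. By \eqref{err} and \eqref{eq}, we may apply \eqref{sand} with $a=\alpha_{n1}(u)$ and with an $r=o(\delta_n)$ that does not depend on $u$ or $b$. On $[\epsilon/4,1-\epsilon/4]$, the derivative $T'=(f/f_b)\circ F_b^{-1}$ tends uniformly to $1$ as $b\to0$, because $f$ is continuous and positive on $J$. This gives the first relation in \eqref{lin} for these $u$. For large $n$, it also gives $|\hat T(u)-T(u)|\le2\|\alpha_n\|$ on the event $\{\|\alpha_n\|<\epsilon/4\}$.

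Let $u\notin[\epsilon/2,1-\epsilon/2]$. On the same event, and for large $n$, we have $F\notin[\epsilon,1-\epsilon]$ on $I_u$. By (S) and \eqref{len},
$$|\hat T(u)-T(u)|\le2n^{-1/2}+A(\epsilon)W_n .$$
By \eqref{eq}, the limit superior of $\sup|\alpha_{n1}(u)|/\delta_n$ over these $u$ tends to $0$ with $\epsilon$. Also $\PP(\|\alpha_n\|\ge\epsilon/4)=O(n^{-1/2})$. Using \eqref{w} and letting $\epsilon\to0$, we obtain \eqref{lin}.

Both $T_j$ and $\hat T_j$ tend uniformly to the identity. By \eqref{eq}, the term $\alpha_n(\hat T_1(u),\hat T_2(v))$ in \eqref{rep} is $\alpha_n(u,v)+o(\delta_n)$. In the other term, replace $\hat T_j$ by $T_j$ one coordinate at a time. When that coordinate lies in $[\epsilon,1-\epsilon]$, use \eqref{lin} and the uniform continuity of $C_j$. Otherwise use the Lipschitz property of $C$ and the smallness of $\alpha_{nj}$. Letting $\epsilon\to0$, we get, uniformly,
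$$\hat C_{n,\bb,0}(u,v)-C(T_1(u),T_2(v))=L_n(u,v)+o(\delta_n)\quad\text{a.s.}$$
The expectation of the left side is $o(\delta_n)$, by \eqref{lip} and \eqref{lin}. This proves \eqref{sa} for $h=0$. The same splitting of the coordinates shows that $L_n$ satisfies \eqref{eq}. The weights in \eqref{avg} are bounded and have integral one, so \eqref{sa} follows for all $h\le\epsilon_n$.

\textbf{Necessity.} If \eqref{sa} always holds, then $F$ has a density by Theorem \ref{t2}. At the points of $J$ where $F$ is differentiable and $f_b>0$, put $\rho_b=F'/f_b$. Let $\Lambda(b)$ be the supremum of $\sigma_b|\rho_b-1|$ over these points. We claim that $\Lambda(b)\to0$ as $b\to0$.

Fix $b$ and such a point $x$, and let $u=F_b(x)$. Then $T(u)=F(x)$ and $T'(u)=\rho_b(x)$. The set $\{|F_b-u|\le\|\alpha_n\|\}$ shrinks to $x$, so \eqref{sand} applies with $a=e(x)$ and $r=o(\delta_n)$. By \eqref{rep},
$$\hat C_{n,\bb,0}(u,1)-F(x)=\alpha_{n1}(F(x))-\rho_b(x)e(x)+o(\delta_n)\quad\text{a.s.}$$
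Since $T$ is bounded and differentiable at $u$, \eqref{sand} also shows that the left side has expectation $O(n^{-1/2})$. The main term on the right is a centered average of independent copies of $\I\{X\le x\}-\rho_b(x)K((x-X)/b)$. The standard deviation of this variable is at least $\sigma_b(x)|\rho_b(x)-1|-\sqrt{M(b)}$. Finally, $L_n(u,1)=0$. The classical LIL thus gives, for $\bb=(b,b)$,
$$\limsup_{n\to\infty}\delta_n^{-1}\|\hat C_{n,\bb,0}-\E\hat C_{n,\bb,0}-L_n\|\ge\Lambda(b)-\sqrt{M(b)}\quad\text{a.s.}$$
If the claim were false, the right side would exceed some $\eta>0$ along a sequence $b^{(j)}\to0$. Choose $n_1<n_2<\cdots$ such that, with probability at least $1-2^{-j}$, the normalized norm for $b^{(j)}$ exceeds $\eta$ at some $n\in[n_j,n_{j+1})$. Taking $\epsilon_n=b^{(j)}$ on this block contradicts \eqref{sa}. The claim is proved.

If $[p,q]\subset J$ were a maximal interval of constancy of $F$, we would have $\rho_b=0$ just to the right of $p$, for every $b$. This contradicts the claim and Lemma \ref{l1}(a). So $F$ is strictly increasing on $J$, and $f_b>0$ there. On each compact subinterval of $J$, the claim shows that $\log f_b\to\log f$ in $L^\infty$. Hence $f$ has a version which is continuous and positive on $J$. Lastly, $f\sigma_b/f_b\le\Lambda(b)+\sigma_b$ and $\sigma_b^2\le F_b(1-F_b)$, so
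$$A(\epsilon)\le\sup_{b\le\epsilon}\Lambda(b)+\sqrt{\epsilon+M(\epsilon)}\longrightarrow0 .$$
The same argument applies to $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
\textbf{Upper bound.} Let $Q(w)=\sup_t\PP\{t\le F_b(X)\le t+w\}$ and $r=\|\alpha_n\|$. If $h\le n^{-1/2}$, then \eqref{sand} gives $\|\hat T-T\|\le(1+r/w)Q(w)$. If $h>n^{-1/2}$, then $w=h$ and \eqref{sand} gives
\begin{align*}
\int|\hat T-T|(u-hs)\,|k_{u,h}(s)|\,ds&\le\frac ch\int_{u-h}^{u+h}\{T(t+r)-T(t-r)\}\,dt\\
&=\frac ch\int_{-r}^{r}\{T(u+h+t)-T(u-h+t)\}\,dt\le\frac{c\,rQ(w)}w .
\end{align*}
In view of \eqref{kf}, \eqref{avg} and \eqref{lip}, it is enough to prove that
\begin{equation}\label{Q}
Q(w)\le c\{w+(wb)^{\gamma/(1+\gamma)}\},\qquad F\in\mathcal F_\gamma .
\end{equation}
This is trivial for $\gamma=0$, so let $\gamma>0$. Let $I$ be an interval with $\int_If_b\le w$, of length $\ell$ and mass $m>0$. On any interval $I^*$ of length at most $b/2$ we have $f_b\ge k(\frac12)\mu(I^*)/b$. If $\ell\ge b/4$, cut $I$ into pieces with lengths in $[b/4,b/2]$ and sum over the pieces. This gives $m\le cw$.

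If $\ell<b/4$, take $I^*\supset I$ of length $b/2$ and mass $m^*\ge m$. Then $\ell m^*\le cwb$. For $\gamma\le1$ we have $m\le\ell^\gamma$, so $m^{1+\gamma}\le(\ell m^*)^\gamma\le c(wb)^\gamma$.

For $\gamma>1$, the density $f$ is within $ct^{\gamma-1}$ of a Taylor polynomial on each subinterval of $I^*$ of length $t$. By the equivalence of norms on polynomials of bounded degree, $\sup_{I^*}f\le c(m^*/t+t^{\gamma-1})$. With $t=\min\{b/2,(m^*)^{1/\gamma}\}$ we get
$$m\le c\,\ell m^*\{b^{-1}+(m^*)^{-1/\gamma}\}\le c(w+wb\,m^{-1/\gamma}).$$
This proves \eqref{Q}.

\textbf{Lower bound.} Let $\Phi$ be the distribution function of a symmetric $C^\infty$ density supported by $[-1,1]$. Let $\Phi_0$ be the distribution function of a symmetric $C^\infty$ density which has compact support, vanishes on $[-2,2]$ and is at most $1/32$. If $\gamma>0$, dilate $\Phi_0$ so that its H\"older constant of order $\gamma$ is at most $1/2$. Put
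$$\ell=(wb)^{1/(1+\gamma)},\qquad m=c_1\ell^\gamma,\qquad F(x)=(1-m)\Phi_0(x)+m\Phi(x/\ell).$$
For a small constant $c_1=c_1(k,\gamma)$, we have $F\in\mathcal F_\gamma$ and $M(b)\le1/8$, and also
\begin{equation}\label{pack}
|F_b(x)-1/2|\le k(0)m\ell/b\le w/2\quad\text{for }|x|\le\ell .
\end{equation}
Let $X$ and $Y$ be independent, each with distribution function $F$.

Write $\hat C_{n,\bb,h}(\frac12,\frac12)=n^{-1}\sum_i\xi_i\xi_i'$, where $\xi_i=\int\I\{\hat U_i\le\frac12-hs\}k(s)\,ds$ and $\xi_i'$ is defined from $\hat V_i$ in the same way. By symmetry, the $\xi_i'$ have a common mean which is at least $1/2$. By \eqref{rep}, the average $\bar\xi$ of the $\xi_i$ is within $\|\alpha_n\|$ of $S=\int\hat T(\frac12-hs)k(s)\,ds$. Conditioning on the $X_i$ and using Jensen's inequality, we get
\begin{equation}\label{jen}
2\,\E D_n\ge\E|\bar\xi-\E\bar\xi|\ge\inf_t\E|S-t|-cn^{-1/2}.
\end{equation}

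Let $E^\pm$ be the event that $\pm\alpha_{n1}\ge n^{-1/2}$ on $[1/8,7/8]$. By Donsker's theorem, both events have probability at least $p>0$ for $n\ge n_0$, where $p$ and $n_0\ge64$ are absolute. On $E^\pm$, \eqref{err} gives $\pm e(x)\ge n^{-1/2}$ whenever $F_b(x)\in[1/4,3/4]$. As $\hat F$ is monotone, it follows for $u\in[3/8,5/8]$ that
$$\hat T(u)\le T(u-n^{-1/2})\ \text{ on }E^+,\qquad\hat T(u)\ge T(u+n^{-1/2})\ \text{ on }E^-.$$
Therefore, if $\zeta$ has density $k$ and is independent of $X$,
$$\inf_t\E|S-t|\ge p\,\PP\{|F_b(X)+h\zeta-\tfrac12|<n^{-1/2}\}.$$
For $|z|\le w/2$ we have $\PP(|z+h\zeta|<n^{-1/2})\ge k(\frac12)n^{-1/2}/w$, both when $w=h$ and when $w=n^{-1/2}$. By \eqref{pack},
$$\inf_t\E|S-t|\ge\frac{p\,k(\frac12)\,m}{w\sqrt n}=\frac c{\sqrt n}\Big(\frac{b^\gamma}w\Big)^{1/(1+\gamma)} .$$
Together with \eqref{jen}, this completes the proof.
\end{proof}

\section*{Appendix}
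\begin{proof}[Proof of Proposition \ref{p2}]
We slice the class of kernel functions according to their $L^2$ norms. This is the usual method for ratio-type empirical processes; see Gin\'e and Koltchinskii \cite{gk}. Here monotonicity gives each slice a small envelope, uniformly in the bandwidth and for every $F$.

We use two known inequalities. Let $\mathcal G$ be a pointwise measurable VC-subgraph class with envelope $\Gamma\le1$, and suppose that $\sup_{g\in\mathcal G}\|g\|_2\le s\le\|\Gamma\|_2$, the norms being those of $L^2(\mu)$. Put
$$S_m=\sup_{g\in\mathcal G}\Big|\sum_{i\le m}\{g(X_i)-\E g(X)\}\Big|,\qquad\lambda=1+\log(\|\Gamma\|_2/s).$$
Then, with $c$ depending only on the VC index,
\begin{gather}
\E S_n\le c(s\sqrt{n\lambda}+\lambda),\tag{A.1}\\
\PP\Big\{\max_{m\le n}S_m>c(\E S_n+s\sqrt{nt}+t)\Big\}\le\exp(-t),\qquad t>0.\tag{A.2}
\end{gather}
The first is \cite[Corollary 5.1]{cck}, combined with \cite[Theorem 2.6.7]{vw}. The second is Talagrand's inequality in its maximal form \cite[Theorem 3.3.9]{gn}.

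The functions $g(y)=K((x-y)/b)$, with $x\in\mathbb R$ and $b>0$, form a VC-subgraph class whose index is bounded by an absolute constant \cite[Lemmas 2.6.15 and 2.6.18]{vw}. Every subclass is pointwise measurable, since $K$ is continuous. For $s\le1$, let $\mathcal G_s$ consist of those $g$ with $\|g\|_2\le s$. Each $g$ is nonincreasing, so $g(y)^2F(y)\le\|g\|_2^2$. Hence $\mathcal G_s$ has the envelope
$$\Gamma=\min(1,s/\sqrt F),\qquad\|\Gamma\|_2^2=\int_0^1\min(1,s^2/t)\,dt=s^2\{1+2\log(1/s)\}.$$
Write $\tau_n=\log\log n$. Let $s$ run over the numbers $2^{-j}$ in $[n^{-1/4}/2,1]$. There are at most $c\log n$ of them, and $\lambda\le c\tau_n$ for each.

Let $x\in J_n$ with $F(x)\le1/2$, and let $b\le b_F$. The corresponding $g$ has $\|g\|_2^2\ge F(x)/4\ge n^{-1/2}/4$. So $s/2<\|g\|_2\le s$ for one of our values of $s$, and $\sigma_b(x)\ge s/4$ by Lemma \ref{l1}(a). Points with $F(x)>1/2$ are treated by replacing $X$ by $-X$. Note also that $J_m\subset J_n$ for $m\le n$. By (A.1), (A.2) and a union bound over $s$,
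$$\PP\Big\{\max_{n/2\le m\le n}Z_m>c\Big(\sqrt{\frac{\tau_n+t}n}+\frac{\tau_n+t}{n^{3/4}}\Big)\Big\}\le c(\log n)\exp(-t).$$
For $n=2^l$ and $t=3\tau_n$, the right side is $O(l^{-2})$, and the Borel--Cantelli lemma gives the almost sure bound. For $t=\tau_n+z$, the right side is $c\exp(-z)$. Integration over $z>0$ gives $\E Z_n^2\le c\delta_n^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bsl0} Ba, D., Seck, C.T. and Lo, G.S. (2015). Asymptotic confidence bands for copulas based on the local linear kernel estimator. arXiv:1510.00071.
\bibitem{bsl} Ba, D., Seck, C.T. and Lo, G.S. (2016). Strong approximation for the deviation of kernel copula estimators. arXiv:1611.05420.
\bibitem{bz} Bouzebda, S. and Zari, T. (2008). Strong approximation of empirical copula processes by Gaussian processes. arXiv:0811.3330.
\bibitem{ch} Chen, S.X. and Huang, T.-M. (2007). Nonparametric estimation of copula functions for dependence modelling. \textit{Canad. J. Statist.} 35, 265--282.
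\bibitem{cck} Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \textit{Ann. Statist.} 42, 1564--1597.
\bibitem{cn} Cruz-Uribe, D. and Neugebauer, C.J. (1995). The structure of the reverse H\"older classes. \textit{Trans. Amer. Math. Soc.} 347, 2941--2960.
\bibitem{deh} Deheuvels, P. (1979). La fonction de d\'ependance empirique et ses propri\'et\'es. \textit{Acad. Roy. Belg. Bull. Cl. Sci.} 65, 274--292.
\bibitem{em} Einmahl, U. and Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \textit{Ann. Statist.} 33, 1380--1403.
\bibitem{frw} Fermanian, J.-D., Radulovi\'c, D. and Wegkamp, M. (2004). Weak convergence of empirical copula processes. \textit{Bernoulli} 10, 847--860.
\bibitem{gr} Ghoudi, K. and R\'emillard, B. (2004). Empirical processes based on pseudo-observations II: the multivariate case. \textit{Fields Inst. Commun.} 44, 381--406.
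\bibitem{gk} Gin\'e, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. \textit{Ann. Probab.} 34, 1143--1216.
\bibitem{gn} Gin\'e, E. and Nickl, R. (2016). \textit{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.
\bibitem{kie} Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. \textit{Pacific J. Math.} 11, 649--660.
\bibitem{koj} Kojadinovic, I. (2022). On Stute's representation for a class of smooth, possibly data-adaptive empirical copula processes. arXiv:2204.11240.
\bibitem{kd} Kuelbs, J. and Dudley, R.M. (1980). Log log laws for empirical measures. \textit{Ann. Probab.} 8, 405--418.
\bibitem{ms} Mason, D.M. and Swanepoel, J.W.H. (2011). A general result on the uniform in bandwidth consistency of kernel-type function estimators. \textit{TEST} 20, 72--94.
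\bibitem{ogv} Omelka, M., Gijbels, I. and Veraverbeke, N. (2009). Improved kernel estimation of copulas: weak convergence and goodness-of-fit testing. \textit{Ann. Statist.} 37, 3023--3058.
\bibitem{pea} Peacock, J.A. (1983). Two-dimensional goodness-of-fit testing in astronomy. \textit{Mon. Not. R. Astron. Soc.} 202, 615--627.
\bibitem{seg} Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \textit{Bernoulli} 18, 764--782.
\bibitem{skl} Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \textit{Publ. Inst. Statist. Univ. Paris} 8, 229--231.
\bibitem{vw} van der Vaart, A.W. and Wellner, J.A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer, New York.
\end{thebibliography}

\end{document}
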